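# Using Revenue Splits to Simplify the Proof of Two Decomposition Bounds in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erdelyi and Topaloglu (2011) give two ways to decompose a network pricing problem by flight legs. Their model has finitely many time periods, at most one request per period and finite price menus that include a price shutting off demand. They prove that each decomposition bounds the optimal expected revenue from above and is at least as tight as the deterministic linear program. We give a shorter proof of this theorem in the same model, for every optimal dual solution. The proof splits the revenue among the legs. Under the optimal network policy, a leg earns no more than it could earn alone, and alone it earns no more than the dual value of its seats and its time. Adding over the legs gives the first bound, and a particular split gives the second. No Lagrangian relaxation or single leg linear program is needed, and one textbook telescoping sum replaces the two inductions. We also show that the first bound is at least as tight as the second for a suitable optimal dual solution, but not for every one.

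&nbsp;

The dynamic program for pricing over an airline network has one state variable for each flight leg, so it can rarely be solved. Pricing policies are therefore judged against upper bounds on the optimal expected revenue. The usual bound comes from a deterministic program in which demand equals its mean, following Gallego and van Ryzin (1997).

Erdelyi and Topaloglu (2011) improve on this bound by solving one small dynamic program for each leg. In decomposition by revenue allocation, the legs share the revenue of each itinerary. In decomposition by leg relaxation, one leg keeps its capacity constraint and pays fixed prices for seats on the others. Their main theorem places both bounds between the optimal expected revenue and the value of the deterministic linear program. Their proof first establishes the linear programming bound, then transfers it to single leg problems through two Lagrangian relaxations, and finally runs a separate induction for each decomposition.

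In this paper, we obtain the whole theorem from one chain of two inequalities. Divide the revenue among the legs so that the share of a leg never exceeds a fixed charge per seat plus a fixed charge per period. A policy that is feasible for the network is also feasible for each leg alone. Also, a leg cannot sell more seats than it has. Hence, for every leg,

$$\text{share under the optimal network policy}\ \le\ \text{best share of the leg alone}\ \le\ \text{charge for all its seats and periods}.$$

Summed over the legs, the left side is the optimal expected revenue. When the charges are dual optimal, the right side sums to the value of the linear program. The two decompositions differ only in how the revenue is divided and in which terms of the chain are added.

Bounds of this kind have been proved for several models. Zhang and Adelman (2009) derive a leg relaxation bound under customer choice, using the linear programming approach to approximate dynamic programming. Topaloglu (2009) obtains revenue allocations by Lagrangian relaxation of the dynamic program, and Kunnumkal and Topaloglu (2010) obtain them from an auxiliary optimization problem. Zhang and Lu (2013) show that a resource decomposition for dynamic pricing tightens the deterministic bound. The proof of Erdelyi and Topaloglu (2011) is the only one we know that covers both bounds in the present model, so it is our point of comparison.

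The ingredients of our argument are known. The first inequality is the principle of cost partitioning in automated planning. See Yang et al. (2008) and Katz and Domshlak (2010), and Klößner et al. (2022) for stochastic problems. The second is the standard expected capacity argument for deterministic bounds, written in dual form. Chen et al. (2021) use a related identity to decompose regret. The split that we use for leg relaxation follows the idea by which Guignard and Kim (1987) show that copying variables dominates relaxing constraints in integer programming.

Our contributions are as follows. 1) We combine these ideas into a single short proof of both decomposition bounds. The linear programming bound comes out as a consequence, whereas the original proof takes it as an input. 2) We show that some optimal dual solution makes revenue allocation at least as tight as leg relaxation, and we give an instance in which another optimal dual solution makes it strictly looser.

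Section 1 sets up the network and single leg problems. Section 2 introduces revenue splits and the chain of inequalities. Section 3 states the theorem, Section 4 compares the two bounds and Section 5 concludes. All proofs are in the appendix. The only outside result that they use is linear programming duality.

## 1 Problem Formulation

The legs, itineraries and price levels form nonempty finite sets $\mathcal L$, $\mathcal J$ and $\mathcal K$, and the time periods are $1,\ldots,\tau$. Leg $i$ has $c_i$ seats and a sale of itinerary $j$ uses $a_{ij}$ of them, where $c_i$ and $a_{ij}$ are nonnegative integers. We write $c=\{c_i:i\in\mathcal L\}$ and $a_j=\{a_{ij}:i\in\mathcal L\}$.

At most one request arrives in a period, and every request is served. If itinerary $j$ is offered at price level $k$, then it is requested with probability $\lambda_j^k$, whatever happened earlier. It then yields the expected revenue $r_j^k$ and uses $b_{ij}^k=a_{ij}\lambda_j^k$ seats of leg $i$ in expectation. We assume that $\sum_j\max_k\lambda_j^k\le1$ and that some price level $\phi$ has $\lambda_j^\phi=r_j^\phi=0$ for all $j$.

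A decision $u\in\mathcal K^{\mathcal J}$ assigns a price level $u_j$ to each itinerary. For any real array $\rho=\{\rho_j^k:j\in\mathcal J,\ k\in\mathcal K\}$, we let $\rho(u)=\sum_j\rho_j^{u_j}$. In particular, $r(u)$ is the expected revenue in one period and $b_i(u)$ is the expected number of seats sold on leg $i$.

When $x_i$ seats remain on leg $i$, the decisions that cannot oversell it are

$$\mathcal U^i(x_i)=\{u:\lambda_j^{u_j}=0\text{ for all }j\text{ with }a_{ij}>x_i\}.$$

Erdelyi and Topaloglu (2011) write this requirement as $a_{ij}\lambda_j^{u_j}\le x_i$, which is the same when $a_{ij}\in\{0,1\}$. For larger $a_{ij}$, we follow their verbal description, since the inequality alone could let capacity become negative.

A state is a nonnegative integer vector $x=\{x_i:i\in\mathcal L\}$. With $\mathcal U(x)=\bigcap_i\mathcal U^i(x_i)$, the network value functions satisfy

$$V_t(x)=\max_{u\in\mathcal U(x)}\Big\{r(u)+\sum_j\lambda_j^{u_j}V_{t+1}(x-a_j)+\Big[1-\sum_j\lambda_j^{u_j}\Big]V_{t+1}(x)\Big\}.\tag{1}$$

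The single leg problem for leg $i$ has the same itineraries and requests. However, it collects the rewards $\rho$ and enforces only the capacity of leg $i$. Its value functions satisfy

$$v_t^i(x_i\,|\,\rho)=\max_{u\in\mathcal U^i(x_i)}\Big\{\rho(u)+\sum_j\lambda_j^{u_j}v_{t+1}^i(x_i-a_{ij}\,|\,\rho)+\Big[1-\sum_j\lambda_j^{u_j}\Big]v_{t+1}^i(x_i\,|\,\rho)\Big\}.\tag{2}$$

Both value functions are zero at period $\tau+1$, and terms with probability zero are omitted.

It is useful to view these problems as optimizing over a common set of policies. Fix a starting period $t$ and state $x$. A *policy* $\eta$ chooses the decision $U_s$ in each period $s=t,\ldots,\tau$ as a function of the requests observed before $s$. Let $X_{is}$ be $x_i$ minus the seats on leg $i$ used by those requests. The policy *respects* leg $i$ if $U_s\in\mathcal U^i(X_{is})$ for all $s$ with probability one, in which case $X_{i,\tau+1}\ge0$. Its payoff under the rewards $\rho$ is

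$$R_\eta(\rho)=\mathbb E\Big\{\sum_{s=t}^\tau\rho(U_s)\Big\},$$

which is linear in $\rho$. The next lemma is the textbook meaning of an optimality equation, as in Chapter 4 of Puterman (1994). We include its short proof.

**Lemma 1** *The maximum of $R_\eta(r)$ over the policies that respect every leg is $V_t(x)$. The maximum of $R_\eta(\rho)$ over the policies that respect leg $i$ is $v_t^i(x_i\,|\,\rho)$.*

## 2 Deterministic Linear Program

If $w_j^k$ counts the periods in which itinerary $j$ is offered at level $k$, then the deterministic linear program is

$$\hat z_{LP}=\max_{w\ge0}\Big\{\sum_{j,k}r_j^kw_j^k\ :\ \sum_{j,k}b_{ij}^kw_j^k\le c_i\ \ \forall i,\quad\sum_kw_j^k=\tau\ \ \forall j\Big\}.\tag{3}$$

It is bounded, and it is feasible because of the price level $\phi$. By duality,

$$\hat z_{LP}=\min_{\pi\ge0,\ \sigma}\Big\{\sum_i\pi_ic_i+\tau\sum_j\sigma_j\ :\ r_j^k\le\sum_i\pi_ib_{ij}^k+\sigma_j\ \ \forall j,k\Big\}.\tag{4}$$

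To define their revenue allocations, Erdelyi and Topaloglu (2011) give each leg its own copy of the variables. Thus, they maximize $\sum_{j,k}r_j^kw_j^k$ subject to

$$\sum_{j,k}b_{ij}^kw_{ij}^k\le c_i,\qquad\sum_kw_{ij}^k=\tau,\qquad w_j^k-w_{ij}^k=0,\qquad w_{ij}^k\ge0$$

for all values of the free indices. All copies are equal, so this is problem (3) again. With the dual variables $\pi_i$, $\sigma_{ij}$ and $\mu_{ij}^k$ for the first three sets of constraints, duality gives

$$\hat z_{LP}=\min_{\pi\ge0,\ \sigma,\ \mu}\Big\{\sum_i\Big[\pi_ic_i+\tau\sum_j\sigma_{ij}\Big]\ :\ \sum_i\mu_{ij}^k=r_j^k\ \ \forall j,k,\quad\mu_{ij}^k\le\pi_ib_{ij}^k+\sigma_{ij}\ \ \forall i,j,k\Big\}.\tag{5}$$

We call a feasible solution to (5) a *revenue split*. The array $\mu_i=\{\mu_{ij}^k:j\in\mathcal J,\ k\in\mathcal K\}$ is the share of leg $i$. Its charge per seat is $\pi_i$ and its charge per period is $\sum_j\sigma_{ij}$. The next lemma is the chain described in the introduction.

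**Lemma 2** *Let $(\mu,\pi,\sigma)$ be a revenue split, and let $\eta^*$ be a policy that respects every leg and attains $V_t(x)$. Then $V_t(x)=\sum_iR_{\eta^*}(\mu_i)$ and, for every leg $i$,*

$$R_{\eta^*}(\mu_i)\ \le\ v_t^i(x_i\,|\,\mu_i)\ \le\ \pi_ix_i+(\tau+1-t)\sum_j\sigma_{ij}.\tag{6}$$

## 3 Decomposition by Revenue Allocation and Leg Relaxation

Let $\hat\mu$ be part of any optimal solution to (5), and let $\hat\pi$ be part of any optimal solution to (4). The two solutions need not be related. Revenue allocation and leg relaxation respectively use the value functions

$$v_t^i(x_i)=v_t^i(x_i\,|\,\hat\mu_i)\qquad\text{and}\qquad\vartheta_t^i(x_i)=v_t^i\Big(x_i\,\Big|\,r-\sum_{l\ne i}\hat\pi_lb_l\Big).$$

These are the solutions to equations (19) and (23) of Erdelyi and Topaloglu (2011). The following theorem collects their Propositions 1, 2 and 3, together with the comparisons to $\hat z_{LP}$ in their Sections 3 and 4.

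**Theorem 3** *In the model of Section 1, the following hold for every period $t$, state $x$ and leg $i$.*

*(a) We have $V_t(x)\le\sum_lv_t^l(x_l)$ and $\sum_lv_1^l(c_l)\le\hat z_{LP}$.*

*(b) We have $V_t(x)\le\vartheta_t^i(x_i)+\sum_{l\ne i}\hat\pi_lx_l$ and $\vartheta_1^i(c_i)+\sum_{l\ne i}\hat\pi_lc_l\le\hat z_{LP}$.*

*In particular, $V_1(c)\le\hat z_{LP}$.*

Part (a) is the sum of (6) over the legs. For part (b), we pay every leg other than $i$ exactly its seat price and give the remaining revenue to leg $i$. We then add the middle term of (6) for leg $i$ and the right term for the other legs.

This argument removes most steps of the original proof. That proof constructs a feasible solution to (3) from an optimal policy. It forms two families of single leg linear programs by Lagrangian relaxation, relates their values to $\hat z_{LP}$ and applies the construction to each family. Here, no single leg linear program appears, because the dual constraints bound the share of a leg directly. The original proof also verifies each approximation against (1) by its own induction. Here, both verifications reduce to the fact that a policy respecting every leg respects any one of them. The principle in Lemma 1 and linear programming duality are used by both proofs.

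## 4 Comparison of the Two Bounds

Erdelyi and Topaloglu (2011) report that revenue allocation gives the tighter bound in all 36 of their test problems. The split used for part (b) shows that this ordering can always be arranged. It is not automatic, since problem (5) can have many optimal solutions.

**Proposition 4** *(a) For every $\hat\pi$ as in Section 3 and every leg $i$, some optimal solution to (5) satisfies*

$$\sum_lv_t^l(x_l)\le\vartheta_t^i(x_i)+\sum_{l\ne i}\hat\pi_lx_l\qquad\text{for all }t\text{ and }x.$$

*(b) There is an instance with an optimal solution to (5) such that, for every choice of $\hat\pi$,*

$$\min_i\Big\{\vartheta_1^i(c_i)+\sum_{l\ne i}\hat\pi_lc_l\Big\}<\sum_lv_1^l(c_l)=\hat z_{LP}.$$

Applying part (a) to the minimizing leg gives a revenue allocation bound on $V_1(c)$ that is at least as tight as the best leg relaxation bound from $\hat\pi$. Part (b) also shows that the comparison with $\hat z_{LP}$ in Theorem 3(a) cannot be made strict in general.

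## 5 Conclusions

Both decomposition bounds of Erdelyi and Topaloglu (2011), and their comparisons with the deterministic linear program, follow from adding one chain of inequalities over the legs. The chain holds because a network policy is feasible for each leg and no leg sells more seats than it has. The same argument shows that a suitable optimal revenue split does at least as well as leg relaxation. Our results concern only the bounds and make no claim about the revenues earned by the associated pricing policies.

## Appendix: Omitted Proofs

**Proof of Lemma 1** If $\eta$ respects leg $i$, then $U_s$ is a feasible decision in (2) at the state $X_{is}$. Conditioning on the requests before period $s$ and taking expectations gives

$$\mathbb E\{\rho(U_s)\}\le\mathbb E\{v_s^i(X_{is}\,|\,\rho)\}-\mathbb E\{v_{s+1}^i(X_{i,s+1}\,|\,\rho)\}.$$

The sum over $s=t,\ldots,\tau$ telescopes to $R_\eta(\rho)\le v_t^i(x_i\,|\,\rho)$. Equality holds for a policy that always chooses a maximizer in (2). The same argument with (1) in place of (2) gives the statement for $V_t(x)$. □

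**Proof of Lemma 2** Since $r=\sum_i\mu_i$, we have $V_t(x)=R_{\eta^*}(r)=\sum_iR_{\eta^*}(\mu_i)$. Since $\eta^*$ respects leg $i$, Lemma 1 gives the first inequality in (6).

For the second, let $\eta$ be any policy that respects leg $i$. The expected number of seats that it sells on this leg is $R_\eta(b_i)=x_i-\mathbb E\{X_{i,\tau+1}\}\le x_i$. The constraints in (5) give $\mu_i(u)\le\pi_ib_i(u)+\sum_j\sigma_{ij}$ for every decision $u$. Since $\pi_i\ge0$,

$$R_\eta(\mu_i)\le\pi_iR_\eta(b_i)+(\tau+1-t)\sum_j\sigma_{ij}\le\pi_ix_i+(\tau+1-t)\sum_j\sigma_{ij}.$$

By Lemma 1, the maximum of the left side over $\eta$ is $v_t^i(x_i\,|\,\mu_i)$. □

**Proof of Theorem 3** (a) Apply Lemma 2 to the optimal solution to (5) that contains $\hat\mu$, and add (6) over the legs. The left terms add to $V_t(x)$. At $(t,x)=(1,c)$, the right terms add to the objective value in (5), which is $\hat z_{LP}$.

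(b) Let $(\hat\pi,\hat\sigma)$ be optimal for (4). Set $\pi=\hat\pi$ and

$$\mu_i=r-\sum_{l\ne i}\hat\pi_lb_l,\quad\sigma_{ij}=\hat\sigma_j,\qquad\qquad\mu_l=\hat\pi_lb_l,\quad\sigma_{lj}=0\quad\text{for }l\ne i.\tag{7}$$

This is a revenue split. Indeed, the shares add to $r$, the inequalities in (5) for leg $i$ are the constraints in (4), and those for the other legs hold with equality. By (6),

$$R_{\eta^*}(\mu_i)\le\vartheta_t^i(x_i)\le\hat\pi_ix_i+(\tau+1-t)\sum_j\hat\sigma_j,\qquad\qquad R_{\eta^*}(\mu_l)\le\hat\pi_lx_l\quad\text{for }l\ne i.$$

Adding over the legs gives

$$V_t(x)\le\vartheta_t^i(x_i)+\sum_{l\ne i}\hat\pi_lx_l\le\sum_l\hat\pi_lx_l+(\tau+1-t)\sum_j\hat\sigma_j.$$

At $(t,x)=(1,c)$, the right side is the objective value in (4), which is $\hat z_{LP}$. □

**Proof of Proposition 4** (a) The split (7) has objective value $\hat z_{LP}$, so it is optimal for (5). For this split, $v_t^i=\vartheta_t^i$, and (6) gives $v_t^l(x_l)\le\hat\pi_lx_l$ for $l\ne i$.

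(b) Take two periods, two legs with $c=(1,2)$ and one itinerary that uses a seat on each leg. We drop the index $j$. The three price levels have request probabilities $\lambda=(0,\tfrac12,1)$ and expected revenues $r=(0,2,3)$. The solution $w=(0,2,0)$ is feasible for (3), and

$$\mu_1=(0,1,2),\qquad\mu_2=(0,1,1),\qquad(\pi_1,\pi_2)=(2,0),\qquad(\sigma_1,\sigma_2)=(0,1)$$

is feasible for (5). Both have objective value 4, so both are optimal and $\hat z_{LP}=4$.

Under this split, leg 1 alone earns 2 by selling its seat at the third price level. Leg 2 alone earns 2 by using the second price level in both periods. Together with Theorem 3(a), this gives $v_1^1(1)+v_1^2(2)=4$.

The solution $w$ leaves slack on leg 2, so complementary slackness forces $\hat\pi_2=0$ in every optimal solution to (4). Hence $\vartheta^1$ uses the rewards $r$, and (2) gives $\vartheta_2^1(0)=0$, $\vartheta_2^1(1)=3$ and

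$$\vartheta_1^1(1)+\hat\pi_2c_2=\max\{0+3,\ 2+\tfrac32,\ 3+0\}=\tfrac72<4.\qquad\square$$
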